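# BIN PACKING: EXACT SOLUTION FOR MONOTONE LISTS

Claude

*Autonomous unpublished manuscript*

## 1.

In the one-dimensional bin packing problem, a list $S$ of $n$ objects with positive integer weights has to be distributed among as few bins of integer capacity $B$ as possible. Let $F^*(S)$ be this least number, $W(S)$ the total weight, and $\chi_S(r)$ the number of objects of weight $r$. We always have $F^*(S)\ge\lceil W(S)/B\rceil$, and it is NP-complete to decide whether equality holds (see [1]).

Call a list *monotone* if $\chi_S(1)\ge\chi_S(2)\ge\cdots$. Gimadi and Zalyubovskii ([2], Lemmas 1 and 2) showed that a monotone list attains the bound when $B$ is a power of two, and used this in their analysis of random lists. Their algorithm halves the capacity repeatedly and so depends on the arithmetic of $B$. We ask whether the bins need any special structure at all. *Does a monotone list fit into every family of bins, equal or not, such that the total capacity is sufficient and each bin can hold the heaviest object?*

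The other exact results known to us concern lists in which all of $1,\dots,R$ occur equally often. For one copy of $\{1,\dots,R\}$ and equal bins, the answer is positive by Straight and Schillo [3] (see also [4]). For several copies and equal bins, it is the Perfect Packing Theorem of Coffman, Courcoubetis, Garey, Johnson, Shor, Weber and Yannakakis [5]. For one copy and unequal bins, it is a theorem of Ma, Zhou and Zhou [6], strengthened by Chen, Fu, Wang and Zhou [7]. For random weights with a decreasing density, the bound is known to be attained asymptotically (see [8]). A monotone list is a union of intervals $\{1,\dots,R\}$, but packing them separately may leave a partly filled bin for every value of $R$.

We give a positive answer for equal bins of any capacity, and for unequal bins of capacities at least $30000$. Sections 2 and 3 contain definitions and a pairing procedure. In Section 4 we pack a monotone list with weights at most $B$ into $\lceil W(S)/B\rceil$ bins in time $O(n+B)$. That proof uses no earlier theorem, so it also gives a short proof of the Perfect Packing Theorem. In Section 5 we treat unequal bins whose capacities are at least the largest weight plus the largest repeated weight. In Section 6 we lower this requirement to the largest weight alone, which is best possible, provided that all capacities are at least $30000$. We have not been able to remove this constant. In Section 7 we deduce a formula for $F^*(S)$ on a class of non-monotone lists.

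## 2.

All capacities are non-negative integers. A list *fits* into a family of bins if it can be distributed among them without exceeding any capacity. It *fills* the family if this can be done with every load equal to the capacity. A partly loaded bin is regarded as a bin whose capacity is its free room.

The list $I_R=\{1,\dots,R\}$ is called a *layer* of height $R$. Its weight is $T(R)=R(R+1)/2$. We take $I_R$ to be empty for $R\le0$. A list is monotone if and only if it is a union of layers. We denote their heights by $R_1\ge R_2\ge\cdots$, with $R_j=0$ when there are fewer than $j$ layers. Thus $R_1$ is the largest weight, and $R_2$ is the largest weight occurring at least twice.

The following is the only outside result that we use. It is needed from Section 5 on.

**Lemma 1** ([7]). *If a family of bins has total capacity $T(R)$ and all its bins, except possibly one, have capacity at least $R$, then $I_R$ fills this family.*

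**Lemma 2.** *A monotone list $S$ fills any two bins of total capacity $W(S)$.*

**Proof.** Arrange the weights in non-decreasing order. Each exceeds the sum of its predecessors by at most 1. By induction, every integer from $0$ to $W(S)$ is the weight of a sublist. □

## 3.

Let us describe a procedure $\mathcal P$. As in [2] and [3], it fills bins with complementary pairs, but here the capacity may increase in the middle of a layer.

The input is a monotone list and bins of capacities $b_1\le b_2\le\cdots$, where $b_1\ge R_1$. The bins are filled in this order, and $b$ always denotes the capacity of the first empty bin. The procedure stops at once if no empty bin remains.

As long as there is a layer $I_R$ with $2R>b$, we *process* it. We put $x=b-R$ and $y=R$, and leave only the *stub* $I_{x-1}$ in the list. An object of weight $0$ is fictitious. While $x\le y$, we perform whichever of the following steps applies.

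(a) If $x+y<b$, we *skip* the object $x$, that is, put it aside, and increase $x$ by 1.

(b) If $x+y=b$ and $x<y$, we fill the bin with $x$ and $y$, increase $x$ by 1 and decrease $y$ by 1.

(c) If $x=y=b/2$ and an object of this weight is in store, we fill the bin with these two objects. If there is none, we *store* $x$. In both cases the layer is finished.

Since $b$ never decreases, $x+y\le b$ holds before every step, so these cases are exhaustive. A stub has height less than $b/2$ and is never processed again. The skipped objects, and those still in store at the end, are called *loose*.

**Lemma 3.** *Suppose that $\mathcal P$ stops with some bins empty, the smallest having capacity $b$. Then all unpacked objects have weight at most $b/2$. They consist of a monotone list, at most $b-b_1$ skipped objects of weight at most $(b-1)/2$, and at most one stored object of weight $v/2$ for each even $v$ with $b_1\le v\le b$.*

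**Proof.** The stubs and the unprocessed layers form a monotone list, and their heights are at most $b/2$ by the stopping rule. The claim about stored objects follows from (c).

To each skip assign the current value of $x+y$. It lies between $b_1$ and $b-1$, whence $x\le(b-1)/2$. Within a layer these values increase strictly. Each new layer starts with $x+y$ equal to the current capacity, which exceeds all values assigned earlier. Hence no value is assigned twice. □

## 4.

Now we describe an algorithm $\mathcal M$ for equal bins. Put $m=\lceil W(S)/B\rceil$. One of the $m$ bins is kept as a *spare* bin. The others are the initial *cells*, and later cells are parts of these bins. Round $j=0,1,\dots$ consists of the following steps.

1. Apply $\mathcal P$ to the current list and the empty cells.
2. If no empty cell remains, put all unpacked objects into the spare bin and stop.
3. Put the skipped objects into the spare bin. If $b=1$, stop.
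4. Divide every empty cell, of capacity $c$ say, into cells of capacities $\lfloor c/2\rfloor$ and $\lceil c/2\rceil$. If an object is in store, put it into a cell of capacity $\lfloor b/2\rfloor$.

**Theorem 1.** *For every $B$ and every monotone list $S$ with weights at most $B$,*
$$F^*(S)=\lceil W(S)/B\rceil ,$$
*and the algorithm $\mathcal M$ finds an optimal packing in time $O(n+B)$.*

**Proof.** Put $B_j=\lfloor B/2^j\rfloor$. We claim that at the start of round $j$ the current list is monotone, and each empty cell has a positive capacity, equal to $B_j$ or $B_j+1$, which is at least the largest current weight. This is true for $j=0$.

Suppose that it is true for $j$ and that the algorithm reaches step 3. By Lemma 3 there is at most one skipped object, of weight at most $B_j/2$. There is also at most one stored object, and its weight is exactly $\lfloor b/2\rfloor$. If $b=1$, nothing remains unpacked after step 3. If $b\ge2$, the new cells have capacities $B_{j+1}$ or $B_{j+1}+1$, and the smallest is $\lfloor b/2\rfloor\ge1$. The stored object fills its cell exactly, and all remaining weights are at most $\lfloor b/2\rfloor$. This proves the claim. Step 4 is reached only if $B_j\ge1$, so the algorithm terminates.

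If it stops at step 2, then $m-1$ bins are full, and the spare bin has load $W(S)-(m-1)B\le B$. If it stops at step 3, the spare bin contains only skipped objects, of total weight at most $\sum_j B_j/2<B$. In both cases $m$ bins suffice.

Keep the layers grouped by height. Then the running time is linear in $n$, $B$ and the total number of cells. Let $W_j$ be the weight of the current list at the start of round $j$. At that moment the empty cells have total capacity at most $W_j+B$, and each has capacity at least $B/2^{j+1}$. So their number is at most $2^{j+1}(W_j/B+1)$. Only rounds with $2^j\le2B$ occur, and an object of weight $a$ contributes to $W_j$ only if $a\le B_j+1\le3B/2^j$. Summing the geometric progressions gives $O(n+B)$ cells in all. □

## 5.

We turn to unequal bins. In the next lemma one bin, possibly of capacity $0$, is designated as *special*. The others are *ordinary*. An ordinary bin is *narrow* if its capacity is less than $R_1+R_2$.

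**Lemma 4.** *Let $S$ be monotone, and let the bins have total capacity $W(S)$. Suppose that every ordinary bin has capacity at least $R_1$, and that the narrow bins have total capacity at most $T(R_1)$. Then $S$ fills the bins. The condition on narrow bins always holds if there is at most one of them.*

**Proof.** The last assertion follows from the inequality $2R-1\le T(R)$, valid for all integers $R$. We use induction on the number of layers, the empty list being trivial.

Put $R=R_1$, and let $e$ be the capacity of the special bin. Arrange the ordinary bins with the narrow ones first. Take the longest initial segment $K$ of total capacity at most $T(R)$, and write this total as $T(R)-t$. All narrow bins belong to $K$.

If $K$ contains all ordinary bins, Lemma 1 fills them from the layer $I_R$, and the remaining objects fill the special bin. Otherwise the next bin has a capacity $c$ with $c>t$ and $c\ge R_1+R_2$. By Lemma 1 we can fill the bins of $K$ from $I_R$ and distribute the remaining weight $t$ of this layer as follows.

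- If $t\le R$, put $t$ into the next bin.
- If $R<t\le R+e$, put $R$ into the next bin and $t-R$ into the special bin.
- If $t>R+e$, put $t-e$ into the next bin and $e$ into the special bin. The next bin now becomes special.

In each case at most one of the prescribed parts is less than $R$, as Lemma 1 requires. In the first two cases the next bin retains capacity at least $R_2$. All untouched ordinary bins have capacity at least $R_1+R_2\ge R_2+R_3$. Thus the remaining layers satisfy the hypotheses with at most one narrow bin. □

**Theorem 2.** *A monotone list $S$ fits into any family of bins of total capacity at least $W(S)$ in which all bins, except possibly one, have capacity at least $R_1+R_2$.*

**Proof.** Decrease the capacities one bin at a time, beginning with the exceptional bin and discarding bins that reach $0$, until their total is $W(S)$. Apply Lemma 4. □

For $R_2=0$ this is Lemma 1.

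**Corollary.** *Under the hypotheses of Theorem 1 there is an optimal packing in which at most one bin is not full.*

**Proof.** Apply $\mathcal P$ to $m-1$ bins of capacity $B$. If they all get filled, the remaining objects go into the last bin. Otherwise nothing has been skipped, and we put the stored object $B/2$, if there is one, into an empty bin. Only this bin can be narrow for the remaining list. Add a special bin of capacity $W(S)-(m-1)B$ and apply Lemma 4. □

## 6.

Now we lower the bound $R_1+R_2$ to $R_1$. Either the highest layer can be removed without making any bin too small, or most of the bins are nearly equal. In the latter case $\mathcal P$ leaves only a few loose objects.

Fix an integer $H\ge30000$. A *counterexample* is a monotone list $S$ with weights at most $H$, together with a family of bins of capacities at least $H$ and total capacity $W(S)$ which $S$ does not fill. Suppose that one exists, and choose it with the fewest layers. Dividing a bin into smaller bins does not make filling easier, so we may assume that the capacities satisfy
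$$H\le c_1\le\dots\le c_m<2H .$$

By Theorem 2, $R_1+R_2>H$. Hence $R_1>H/2$ and $R_2>0$. Put $T=T(R_1)$, and define $k<m$ by
$$c_1+\dots+c_k\le T<c_1+\dots+c_{k+1}. \tag{1}$$
Then $k+1>T/(2H)>H/16$. We introduce the notation
$$w_j=c_{m-k+j}-c_{j+1}\ge0,\qquad j=0,\dots,k .$$

**Lemma 5.** *The following inequalities hold:*
$$c_{m-k}+\dots+c_m<T+H,\qquad w_0+\dots+w_k<H. \tag{2}$$

**Proof.** For a $k$-element set $K\subseteq\{1,\dots,m-1\}$ put $d(K)=T-\sum_{j\in K}c_j$. Suppose that $0\le d(K)\le c_m-H$. By Lemma 1 the highest layer fills the bins of $K$ and a part of bin $m$, leaving capacity at least $H$ in that bin. What remains is a counterexample with fewer layers, which is impossible.

By (1), $d(\{1,\dots,k\})\ge0$. Exchanging one element of $K$ changes $d(K)$ by at most $c_m-H$, so $d$ cannot jump over the interval $[0,c_m-H]$. Therefore $d(K)>c_m-H$ for all $K$. The choice $K=\{m-k,\dots,m-1\}$ gives the first inequality. Together with (1), it gives the second. □

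Let $\sigma=\min_j w_j$, and let $i$ be the least index with $w_i=\sigma$. By (2), $\sigma\le15$. The bins with indices in
$$J=\{i+1,\dots,m-k+i\}$$
have capacities between $v=c_{i+1}$ and $v+\sigma$. Write the total capacity of the other $k$ bins as $T-t$. The first inequality in (2) gives $t>0$, and (1) gives
$$t<\sum_{j=i+1}^{k+1}c_j-\sum_{j=m-k+i+1}^{m}c_j=v-\sum_{j=i+1}^{k}w_j . \tag{3}$$

By Lemma 1 we fill these $k$ bins from the highest layer. Its remaining objects form a *bundle* of weight $t<v$, which we keep together.

Apply $\mathcal P$ to the other layers and the bins of $J$. Since $t>0$, some number $q\ge1$ of bins remain empty. Let $b$ be their least capacity. By Lemma 3, the unpacked objects are the bundle, a monotone list $S'$ with largest weight $\rho\le b/2$, and $\ell$ loose objects of weight at most $b/2$, where
$$\ell\le\sigma+\lfloor\sigma/2\rfloor+1\le23. \tag{4}$$
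We put $\rho=0$ if $S'$ is empty. The total unpacked weight equals the total capacity of the $q$ empty bins.

**Lemma 6.** *If $q\le\ell$ and $\ell\ge3$, then $\sigma=2$ and $t+2\rho<b/2$.*

**Proof.** By (4), $\sigma\ge2$. Put $D=10\sqrt H$ and $c=v+\sigma$. Since $H\ge30000$, we have $16D<H$. Also $T(\rho)<2Hq\le46H$, whence $\rho+16<D$.

Since there are loose objects, some layer $I_R$ was processed. The current capacity at its start was at least $c-15$, and its stub belongs to $S'$. Therefore $c-15-R-1\le\rho$, so that $R>c-D$.

We claim that $(k+1)c>T(R)$. If $k+1\le m-k+i$, then $c_{k+1}\le c$, and the claim follows from (1). Otherwise $k+1>|J|$, and the claim holds because the bins of $J$ have total capacity at least $T(R)$. Consequently,
$$2(k+1)>\frac{(c-D)^2}{c}>c-2D\ge H-2D. \tag{5}$$

In particular $3(k+1)>H$, and (2) gives $\sigma=2$. As $w_j\ge3$ for $j<i$, (2) also gives $i+2(k+1)<H$. Hence $i<2D$ by (5). Now (3) and (5) yield
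$$t<v-2(k-i)=c-2(k+1)+2i<6D .$$
Thus $t+2\rho<8D<H/2\le b/2$. □

**Theorem 3.** *Let $S$ be a monotone list with largest weight $R_1$. Then $S$ fits into any family of bins whose total capacity is at least $W(S)$ and whose capacities are all at least $\max\{R_1,30000\}$.*

**Proof.** Adding objects of weight 1 preserves monotonicity, so we may assume that the total capacity equals $W(S)$. It is then enough to show that no counterexample exists for any $H\ge30000$. We do this by completing the packing begun above. If $q=1$, all unpacked objects go into the last bin. Let $q\ge2$.

*Case 1: $q>\ell$.* Put the bundle and the loose objects into different bins, and make the bin with the bundle special. Every ordinary bin retains capacity at least $b/2\ge\rho$. If $\rho\le b/4$, no bin is narrow for $S'$. If $\rho>b/4$, only bins with loose objects can be narrow, and their total capacity is at most $23\cdot2\rho\le T(\rho)$. In both cases Lemma 4 completes the packing.

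*Case 2: $q=\ell=2$.* Put both loose objects into one bin and the bundle into the other, and apply Lemma 2.

In the remaining cases $q\le\ell$ and $\ell\ge3$. So Lemma 6 applies, and $\ell\le4$ by (4).

*Case 3: $q\ge3$.* Put two loose objects into the first bin and make it special. Put the third into the second bin. Put the bundle and the fourth loose object, if there is one, into the third bin. Every ordinary bin retains capacity at least $b/2-t>2\rho$, and Lemma 4 applies.

*Case 4: $q=2$, $\ell=3$.* Put two loose objects into one bin, and the third with the bundle into the other. Apply Lemma 2.

*Case 5: $q=2$, $\ell=4$.* By Lemma 3, $v$ is even, both bins have capacity $v+2$, and objects of weights $v/2$ and $v/2+1$ are in store. If $S'$ is not empty, it contains an object of weight 1. This object and the two stored ones fill one bin, and everything else fills the other.

Suppose that $S'$ is empty. The stored object $v/2$ came from a layer $I_R$ that was processed entirely at capacity $v$. Its stub is empty, so $R\ge v-1$. This layer filled bins of capacity $v$ with the pairs $\{x,v-x\}$ for $x=1,\dots,v/2-1$. Hence the $v/2-1$ smallest of the original bins have total capacity at most
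$$v(v/2-1)<T(v-1)\le T .$$
By (1), $k+1\ge v/2$. But then $w_0+\dots+w_k\ge2(k+1)\ge v\ge H$, contrary to (2). □

**Remark.** We conjecture that the constant $30000$ can be omitted. This is now a finite question. Indeed, fix $H<30000$ and take capacities in $[H,2H)$. In a sufficiently long counterexample, some height $R$ occurs at least $2H$ times and some capacity $c$ occurs at least $T(H)$ times. By Theorem 1, $c$ copies of $I_R$ fill $T(R)$ bins of capacity $c$, and their removal gives a shorter counterexample.

## 7.

Finally we return to equal bins, where unequal capacities arise as the room left beside heavy objects. For an arbitrary list $S$ with weights at most $B$, put
$$g_S(r)=\max\{\chi_S(r)-\chi_S(B-r),\,0\}\quad\text{for }1\le r<B/2,$$
and $g_S(r)=0$ for $r\ge B/2$. Put also
$$L(S)=\sum_{r>B/2}\chi_S(r)+\left\lceil\frac{\chi_S(B/2)}2\right\rceil ,$$
where $\chi_S(B/2)=0$ for odd $B$.

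For monotone lists $g_S$ is non-increasing. The $B$-asymmetric lists of [2] are those with $g_S\equiv0$, and for them $F^*(S)=L(S)$ ([2], Lemma 3). The next theorem also covers lists that belong to neither class.

**Theorem 4.** *If $g_S$ is non-increasing and $g_S(30000)>0$, then*
$$F^*(S)=\max\{L(S),\ \lceil W(S)/B\rceil\}.$$

**Proof.** The right-hand side is a lower bound. Take this many bins. Put the objects heavier than $B/2$ into separate bins, and put the objects of weight $B/2$ two to a bin, with at most one left single. This uses $L(S)$ bins. For each $1\le r<B/2$, complete as many bins containing $B-r$ as possible with an object of weight $r$.

The unpacked objects have characteristic function $g_S$. They therefore form a monotone list, whose largest weight $R$ satisfies $30000\le R<B/2$. A bin that is not full has free room $B$, or $B/2$, or some $r<B/2$ with $\chi_S(B-r)>\chi_S(r)$. In the last case $g_S(r)=0$, so $r>R$. Thus every positive free room exceeds $R$. The total free room is at least the unpacked weight, and Theorem 3 completes the packing. □
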